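\documentclass[english]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\D}{\mathcal D}
\newcommand{\W}{\mathcal W}
\newcommand{\sj}{\mathsf j}
\newcommand{\sd}{\mathsf d}
\newcommand{\sZ}{\mathsf Z}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\dv}{div}

\title[Fluctuations for tug-of-war on data clouds]{Gaussian fluctuations for tug-of-war on random data clouds}
\author{Claude}
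\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a central limit theorem for the Dirichlet problem of the tug-of-war operator on a random geometric graph with $n$ vertices and radius $\epsilon$ in $\R^N$, when the limiting solution is smooth and has no critical points. The limit is driven by two independent white noises. One is the sampling noise of the density. The other is created by the maximum and the minimum in the operator, and cannot be seen in the limiting $p$-Laplace equation. For $N\ge6$ our range of $\epsilon$ contains a sharp transition: the fluctuations have order $n^{-1/2}$ exactly when $n\epsilon^{(3N+1)/2}$ stays away from zero, and below this threshold the second noise dominates. The main tool is the consistency of the linearized operator, that is, of the optimal moves.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

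Let $\X_n$ be a cloud of $n$ independent random points in a bounded domain of $\R^N$, and let $B_\epsilon^{\X_n}(x)=\X_n\cap B_\epsilon(x)$. This paper concerns the dynamic programming equation
\begin{equation}\label{dpp0}
u_n(x)=\frac\alpha2\Big(\max_{B_\epsilon^{\X_n}(x)}u_n+\min_{B_\epsilon^{\X_n}(x)}u_n\Big)+\frac{\beta}{\card B_\epsilon^{\X_n}(x)}\sum_{y\in B_\epsilon^{\X_n}(x)}u_n(y)-\epsilon^2f(x),
\end{equation}
where $\alpha=\frac{p-2}{N+p}$ and $\beta=1-\alpha$. Its solution depends on the sample. We determine the size and the limit law of its random fluctuations.

Equation \eqref{dpp0} describes the value of tug-of-war with noise. Such games were linked to the infinity Laplacian in \cite{PSSW} and to the $p$-Laplacian in \cite{PS,MPR}. On graphs they are used for semi-supervised learning; see the survey \cite{CD}.

The known continuum limits on data clouds are laws of large numbers. Calder \cite{Cal} treated smooth weights and $p>N$ when $n\epsilon^{\max\{N+4,3N/2\}}\gg\log n$. Arroyo, Blanc and Parviainen \cite{ABP} developed a Krylov--Safonov theory on data clouds. Han and Liu \cite{HL} used it to study \eqref{dpp0} for $p\ge2$ and $f\ne0$ when $n\epsilon^{3N+4}$ is large. For $p=\infty$, rates near the connectivity threshold are given in \cite{BCR}.

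The closest work on fluctuations concerns linear operators. Li, Garc\'ia Trillos, Li and Suchan \cite{LGLS} proved a central limit theorem for eigenvalues of graph Laplacians when $n\epsilon^{N+4}\gg\log^2n$; see also \cite{BP}. Their rate is $n^{-1/2}$, and their variance is the one obtained by differentiating the continuum problem with respect to the density. Gaussian limits for solutions are known in linear stochastic homogenization \cite{GM,DGO}. We know of no earlier limit law for \eqref{dpp0}.

Our main result shows that differentiating the continuum problem gives only part of the answer. The maximum of a linear function over $B_\epsilon^{\X_n}(x)$ misses its maximum over $B_\epsilon(x)$ by a random amount of order $\epsilon(n\epsilon^N)^{-2/(N+1)}$. Dividing by $\epsilon^2$ gives
\[
\theta_n=\big(n\epsilon^{(3N+1)/2}\big)^{-2/(N+1)},
\]
the typical pointwise consistency error of the nonlinear part of the operator studied in \cite{HL}. We show that the solutions still converge when $\theta_n\to\infty$. The consistency error survives as an independent white noise of strength $\theta_nn^{-1/2}$.

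The proof computes the effect of adding one data point. This effect is governed by the Markov chain of optimal moves, which is not reversible and depends discontinuously on the unknown solution. Its drift at a single vertex can be far larger than the drift of the limiting diffusion. We control it by an estimate on near ties between moves, and identify its average from the rotation invariance of the Poisson process. The use of the Efron--Stein inequality to discard a remainder follows \cite{dBL,LGLS}. The parabolic scaling of caps is familiar from random polytopes \cite{CSY}.

\subsection{Notation and main result}
Let $N\ge2$ and $2<p<\infty$. Let $\Omega\subset\R^N$ be a bounded smooth domain. The points of $\X_n=\{Z_1,\dots,Z_n\}$ have a positive density $\phi\in C^\infty(\overline\Omega)$. Write $\nu_P=\nabla P/|\nabla P|$ and $\Delta_\infty P=D^2P\,\nu_P\cdot\nu_P$. The model operator is
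\[
\mathcal LP=\frac{\dv(\phi^2|\nabla P|^{p-2}\nabla P)}{2(N+p)\phi^2|\nabla P|^{p-2}}
=\frac{\beta}{2(N+2)}\big(\Delta P+2\nabla\log\phi\cdot\nabla P\big)+\frac\alpha2\Delta_\infty P .
\]
(This normalization comes from Taylor expansion and differs from the constant printed in \cite{HL}.) We fix
\[
u\in C^\infty(\overline\Omega)\quad\text{with }\nabla u\neq0\text{ on }\overline\Omega,\qquad f=\mathcal Lu,\qquad \nu=\nu_u .
\]
The values of $u$ near $\partial\Omega$ are the boundary data. The discrete problem is
\begin{equation}\label{dpp}
u_n=\gamma\cdot\big(\text{right-hand side of \eqref{dpp0}}\big)+(1-\gamma)u\qquad\text{on }\X_n .
\end{equation}
We allow two cutoffs. The \emph{interpolated} cutoff is $\gamma=\min\{1,(\dist(\cdot,\partial\Omega)/\epsilon-1)_+\}$, of the kind used in \cite{Har}. The \emph{sharp} cutoff $\gamma=\mathbf 1_{\{\dist(\cdot,\partial\Omega)>\epsilon\}}$ gives the problem of \cite{HL}. We assume that $\epsilon=\epsilon_n$ satisfies, for some $\delta>0$,
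\begin{equation}\label{range}
n\epsilon^{N+3}\ge n^\delta,\qquad n\epsilon^{2N+2}\le n^{-\delta}.
\end{equation}
For the sharp cutoff we also assume
\begin{equation}\label{range2}
n\epsilon^{N+2+6/(N-1)}\ge n^\delta,\qquad n\epsilon^{3N/2+2}\le n^{-\delta}.
\end{equation}
The first range is nonempty for all $N\ge2$ and the second for $N\ge5$. For $N\ge6$ both contain the regimes $\theta_n\to0$, $\theta_n\asymp1$ and $\theta_n\to\infty$.

The linearization of $\mathcal L$ at $u$ is $\mathcal A=\beta(\frac12a:D^2+b\cdot\nabla)$, where
\[
a=\frac{I}{N+2}+\frac\alpha\beta\,\nu\otimes\nu,\qquad
b=\frac{\nabla\log\phi}{N+2}+\frac\alpha\beta\,\frac{(I-\nu\otimes\nu)D^2u\,\nu}{|\nabla u|}.
\]
Given $0\not\equiv\psi\in C_c^\infty(\Omega)$, let $m$ solve $-\mathcal A^*m=\psi$ in $\Omega$ with $m=0$ on $\partial\Omega$. Let $\tilde u_n(x)$ be the average of $u_n$ over $B^{\X_n}_\epsilon(x)$, and put
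\[
F_n=\int_\Omega\psi\,(\tilde u_n-u)\,dx .
\]
We set $F_n=0$ if this is undefined or exceeds $1$ in absolute value. That event will have probability smaller than any power of $n$.

\begin{definition}
Let $\Pi$ be a Poisson process of intensity $\lambda$ on $\R^N$ and let $e$ be a unit vector. Let $\chi$ be the unique bounded function on $\Pi$ such that $U(y)=e\cdot y+\chi(y)$ satisfies
\[
U(y)=\frac\alpha2\Big(\max_{\Pi\cap B_1(y)}U+\min_{\Pi\cap B_1(y)}U\Big)+\beta\,e\cdot y .
\]
Taking the limit over large cubes $Q$, we define
\[
\Sigma(\lambda)=\lambda^{4/(N+1)}\lim_{|Q|\to\infty}\frac1{\lambda|Q|}\Var\sum_{y\in\Pi\cap Q}\chi(y).
\]
\end{definition}
The equation for $\chi$ is a contraction. Points at distance more than $j$ change $\chi(y)$ by $O(\alpha^j)$, so the limit exists.

\begin{theorem}\label{main}
The limit $\Sigma_*=\lim_{\lambda\to\infty}\Sigma(\lambda)$ exists in $(0,\infty)$. Under the above assumptions the following hold.

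(1) With probability $1-O(n^{-s})$ for every $s$, problem \eqref{dpp} has a unique solution, and
\[
\max_{\X_n}|u_n-u|\le(\log n)^C\Big(\epsilon+(n\epsilon^N)^{-2/(N+1)}+(n\epsilon^{N+2})^{-1/2}\Big).
\]

(2) In distribution,
\[
\frac{\sqrt n\,(F_n-\E F_n)}{\sqrt{V_1+\theta_n^2V_2}}\longrightarrow\mathcal N(0,1),
\]
where $V_1$ and $V_2$ are the positive numbers
\[
V_1=\frac1{(N+p)^2}\int_\Omega\frac{|\dv(m\nabla u)|^2}{\phi},\qquad
V_2=\beta^2\Sigma_*\int_\Omega\frac{m^2|\nabla u|^2}{\phi^{1+4/(N+1)}} .
\]
\end{theorem}

\begin{remark}
Since $F_n$ is linear in $\psi$, the convergence is joint in $\psi$. If $\theta_n\to\theta<\infty$, the limit field is the solution, defined by duality and with zero boundary values, of
\[
-\mathcal A\,\mathcal U=\frac1{N+p}\nabla u\cdot\nabla\big(\phi^{-1/2}\dot W_1\big)+\theta\beta\sqrt{\Sigma_*}\,|\nabla u|\,\phi^{-\frac12-\frac2{N+1}}\dot W_2 ,
\]
where $\dot W_1,\dot W_2$ are independent white noises. Replacing $\phi$ by the empirical measure in $\mathcal Lu=f$ predicts only the first term. As in \cite{LGLS}, we center at the mean. We make no claim for solutions with critical points or for $\epsilon$ outside the stated ranges.
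\end{remark}

Section \ref{s2} proves the consistency of the operator and of its linearization. Section \ref{s3} uses this to prove convergence, to analyze the adjoint problem, and to replace $F_n$ by a sum of local terms, which is then shown to be Gaussian.

\section{Consistency}\label{s2}

Put
\[
R=\frac1\epsilon,\quad k=n\epsilon^N,\quad r=k^{-\frac1{N+1}},\quad\rho=r+\frac1R,\quad\eta=r^2+\frac1R+\frac R{\sqrt k},\quad J=\lceil\log^2n\rceil ,
\]
so that $\theta:=\theta_n=Rr^2$. Throughout, $n$ is large. The letters $C,c$ denote constants, $L$ denotes a positive power of $\log n$, and $\kappa$ denotes a negative power of $n$. They may change at each occurrence, and a $\kappa$ in a conclusion may depend on a $\kappa$ in the hypothesis. Condition \eqref{range} says that $R^3\le\kappa k$ and $k\le\kappa R^{N+2}$. Hence
\begin{equation}\label{scales}
\eta\le\kappa,\qquad r^{N/2}\le\kappa/R,\qquad R^{-2}\le r,\qquad k\rho^{N+3}\le Cr^2+\kappa/R .
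\end{equation}

A quantity is \emph{negligible} if it is $O(n^{-s})$ for every $s$; an example is $\alpha^J$. All functions below are bounded by a power of $n$, and we omit negligible additive errors. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. A Poisson variable of mean $n$ takes each of the values $n$ and $n-1$ with probability at least $cn^{-1/2}$. So it suffices to prove such statements for a Poisson cloud. We use the Mecke formula and other standard facts on Poisson processes from \cite{LP}.

We dilate space by $R$. Thus $\D=R\Omega$, and the cloud $X\subset\D$ has intensity $k\phi$. We replace $u$ by $Ru(\cdot/R)$, and likewise $u_n$. We replace $\phi,\gamma,\psi,m$ by $\phi(\cdot/R)$ and so on. The operators $\mathcal L,\mathcal A$ keep their formulas, so $f=\mathcal Lu$ and $b$ are now $O(1/R)$. Smooth functions are extended smoothly beyond $\D$. Let
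\[
d=\max\{1,\dist(\cdot,\partial\D)\},\qquad\D'=\{\gamma>0\}.
\]
We call $\{d\le J^4\}$ \emph{the layer}.

For $x\in\D'$ let $\deg(x)=\card(X\cap B_1(x))$. Let $Aw(x)$ be the average of $w$ over $X\cap B_1(x)$, and let $Mw(x)$ be half the sum of its maximum and minimum there. Let $\bar A$ and $\bar A_\phi$ be the averages over $B_1(x)$ with respect to $dy$ and $\phi\,dy$.

The relative Vapnik--Chervonenkis inequality \cite[Section 5]{BBL} gives, w.o.p.,
\begin{equation}\label{vc}
\Big|\card(X\cap S)-k\int_{S\cap\D}\phi\Big|\le L\big(1+\sqrt{k|S|}\big)
\end{equation}
for all sets $S$ described by a bounded number of polynomial inequalities of degree at most two. We work on this event. It implies
\begin{equation}\label{Alip}
|Aw(x)-Aw(x')|\le C(|x-x'|+r)\sup_{B_1(x)\cup B_1(x')}|w| .
\end{equation}
The \emph{cap of depth $t$ at $y+e$}, for $|e|=1$, is $\{y'\in B_1(y):(y'-y)\cdot e>1-t\}$. It lies within $\sqrt{2t}$ of $y+e$ and has volume comparable to $t^{(N+1)/2}$. So we can fix $\bar r=Lr$ such that, for $y\in\D'$, every cap of depth $\bar r^2$ meets $X$.

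We group the rounds of the game between two consecutive noise steps. For $v:\D'\to\R$, let $\V v$ be the unique solution $U$ of the contraction equation
\[
U=\gamma(\alpha MU+\beta v)+(1-\gamma)u\qquad\text{on }X.
\]
Then \eqref{dpp} is equivalent to
\begin{equation}\label{fix}
u_n=\V v,\qquad v=A\V v-f/\beta\quad\text{in }\D'.
\end{equation}

An \emph{optimal play for $v$} is the following Markov chain. In each round the token at $y$ is killed with probability $1-\gamma(y)$. Otherwise it stops with probability $\beta$, and with probability $\alpha/2$ each it moves to a fixed maximizer or minimizer of $\V v$ in $X\cap B_1(y)$. Let $Q_v\varphi(y)$ be the expected value of $\varphi$ at the stopping point, counted as $0$ after killing. Put $K_v=AQ_v$.

For $v_\tau=v+\tau(v'-v)$, each choice of moves is optimal on an interval of $\tau$, on which $\V v_\tau$ is affine. Therefore
\begin{equation}\label{diff}
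\V v'-\V v=\int_0^1Q_{v_\tau}(v'-v)\,d\tau .
\end{equation}
In estimates we cut all plays after $J$ moves, at a negligible cost. Without killing, let $\sj$ be the number of maximizing moves minus the number of minimizing moves. Its law is symmetric, does not depend on $v$, and has variance $\alpha/\beta$. We write $E$ for expectation over the coin tosses and noise steps, with the cloud fixed.

\begin{definition}
A function $P$ is \emph{regular} if $c\le|\nabla P|\le C$ and $|D^jP|\le CR^{1-j}$ for $j=2,3$. An example is $P_q(y)=u(y)+q\cdot y$ with $|q|\le\kappa$. \emph{Near $x$} means in $B_{J^3}(x)\cap\D'$. We say that $v$ is \emph{$\sigma$-close to $P$ near $x$} if
\[
|(v-P)(y)-(v-P)(y')|\le\sigma(|y-y'|+r)\qquad\text{for }y,y'\text{ near }x .
\]
Let $\kappa_0=(\eta+Rr^{N/2})^{1/2}\le\kappa$. We call $v$ \emph{admissible} if $|v-u|\le\kappa_0d$ and each $x$ off the layer has a slope $q_x$, $|q_x|\le\kappa_0$, such that $v$ is $\kappa_0/d(x)$-close to $P_{q_x}$ near $x$ and
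\[
|q_x-q_z|\le\kappa_0(1+|x-z|)/d(z)\qquad\text{whenever }|x-z|\le d(z)/2 .
\]
Admissible functions form a convex set containing $u$. Finally, a function is \emph{simple} if it is $1$-Lipschitz and bounded by $1$, or is such a function times the indicator of a unit ball.
\end{definition}

The first main result of this section is the consistency of \eqref{fix}.

\begin{lemma}\label{cons}
Let $\mathcal E_q=A\V P_q-P_q-\beta^{-1}\mathcal LP_q$. W.o.p., for all $|q|\le\kappa_0$ and $x,x'\in\D'$ with $h=|x-x'|\le1$,
\[
|\mathcal E_q(x)|\le\frac{L\eta}{d(x)},\qquad|\mathcal E_q(x)-\mathcal E_q(x')|\le\frac{L\eta}{d(x)}(h+r)+L\sqrt{\frac{h+r}k},
\]
provided that $q=0$ or $d(x)\ge2J^3$.
\end{lemma}

For the linearization we use a frozen model. Let $z$ lie off the layer. Take a Poisson process of constant intensity $k\phi(z)$ in $B_{2J^3}(z)$, add the point $z$, and put $\gamma\equiv1$. Let $z+Y$ be the endpoint of the optimal play for $P_q$ from $z$. For $|y-z|\le cR$, let $\Theta_y$ be the rotation in the plane of $\nu(z)$ and $\nu(y)$ that takes the first vector to the second. Then $\Theta_z=I$ and $|D^j\Theta|\le CR^{-j}$. Averaging over the cloud and the coins, put
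\[
\hat K_{z,q}\varphi=\bar A_\phi\big[y\mapsto\E\,\varphi(y+\Theta_yY)\big].
\]

\begin{lemma}\label{kernel}
Let $x,z$ lie off the layer with $|x-z|\le cR$. Let $|q|\le\kappa$ and $1\le d'\le CR/(1+|x-z|)$, and let $\varphi$ be simple on $B_{2J}(x)$. W.o.p., every $v$ that is $\kappa/d'$-close to $P_q$ near $x$ satisfies
\[
|K_v\varphi(x)-\hat K_{z,q}\varphi(x)|\le\kappa/d' .
\]
\end{lemma}

Moving $x$ by $n^{-10}$ changes $X\cap B_1(x)$ by at most $L$ points. By a union bound we may therefore use this lemma for all $x$, for all $q$ in the grid $n^{-10}\mathbb Z^N$, and for polynomially many $z,d',\varphi$ at once.

\begin{lemma}\label{step}
W.o.p.\ the following holds for all admissible $v$ and all $x\in\D'$. Let $\sZ$ be the displacement in one step of $K_v$ from $x$, where a killed token is left in place. Let $\mathsf U$ be uniform in $B_1$ and independent of $\sj$.

Off the layer, $E\sZ=b(x)+O(\kappa/d(x))$. Moreover $\sZ$ can be coupled to be within $\kappa$ of $\mathsf U+\sj\nu(x)$ with probability at least $1-\kappa$. In particular $E\,\sZ\otimes\sZ=a(x)+O(\kappa)$.

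In the layer, $|E\sZ|\le\kappa$ and $cI\le E\,\sZ\otimes\sZ\le CI$.
\end{lemma}

\subsection{Optimal moves}
For regular $P$, let $y^+$ and $y^-$ be its maximum and minimum points on $\overline B_1(y)$. The \emph{ideal play} for $P$ always moves from $y$ to $y^\pm$. The deterministic arguments below use only that caps of depth $\bar r^2$ are occupied. They apply equally to homogeneous clouds and to clouds with added points.

\begin{lemma}\label{loc}
Let $\sigma\le\kappa$ and assume one of the following.

(a) $d(x)\ge2J^3$ and $v$ is $\sigma$-close to a regular $P$ near $x$. Put $s=r+\sigma$.

(b) $P=u$, $\sigma\ge1/R$, and $|v-u|\le\sigma$ near $x$. Put $s=r+\sqrt\sigma$.

(c) The hypotheses of (b) hold, the cutoff is interpolated, and $v$ is $\sigma$-close to $u$ near $x$. Put $s=r+\sigma$.

Then in $B_{J^2}(x)$ the optimal moves from $y$ lie in the caps of depth $Ls^2$ at $y^\pm$, and $H=\V v-P$ satisfies
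\[
|H(y)-H(y')|\le Ls(|y-y'|+s).
\]
In cases (b) and (c), also $|H|\le L(r^2+\sigma)$ there.
\end{lemma}

\begin{proof}
Since $y^\pm=y\pm\nu_P(y^\pm)$, the maps $y\mapsto y^\pm-y$ are $C/R$-Lipschitz. For $y'\in B_1(y)$, the difference $P(y^+)-P(y')$ is comparable to the depth of $y'$ below $y^+$. Put $\bar MP(y)=\frac12(P(y^+)+P(y^-))$. Then $\bar MP-P=O(1/R)$, and its gradient is
\[
\tfrac12\big(\nabla P(y^+)+\nabla P(y^-)\big)-\nabla P(y)=O(R^{-2})=O(r).
\]
Let $\hat y$ be a maximizing move from $y$, and let $y^0\in X$ lie in the cap of depth $\bar r^2$ at $y^+$. Then
\begin{equation}\label{sand}
P(y^+)-C\bar r^2+H(y^0)\le P(\hat y)+H(\hat y)\le P(y^+)+H(\hat y),
\end{equation}
and similarly for the minimum. Also
\begin{equation}\label{Heq}
H=\gamma\big[\alpha(M\V v-\bar MP)+\alpha(\bar MP-P)+\beta(v-P)\big].
\end{equation}
In cases (b) and (c) this gives $|H(y)|\le\alpha\sup_{B_1(y)}|H|+C(\bar r^2+\sigma)$. After $J$ iterations, both $H$ and the square bracket are $O(\bar r^2+\sigma)$. With \eqref{sand}, this proves case (b).

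In cases (a) and (c) put $\bar s=\bar r+\sigma$. Suppose that on some ball all optimal moves are within $\Delta\ge2\bar r$ of $y^\pm$. Let $\omega$ be the modulus of continuity of $H$. By \eqref{sand} and \eqref{Heq},
\[
\omega(h)\le\alpha\,\omega\big((1+C/R)h+2\Delta\big)+C\bar s(h+\bar r),
\]
where the left side refers to a ball whose radius is smaller by $1$. In case (c), the variation of $\gamma$ is covered by the bound on the square bracket. After $J$ iterations, $\omega(h)\le C\bar s(h+\Delta)$.

By \eqref{sand}, the depth of $\hat y$ is now at most $C\bar r^2+C\omega(2\Delta)\le C\bar s\Delta$. So after reducing the radius by $2J$ we may replace $\Delta$ by $C\sqrt{\bar s\Delta}$. Starting from $\Delta=2$ and repeating this $J$ times gives $\Delta\le C\bar s$. The radius has dropped by only $2J^2$.
\end{proof}

Fix $y\in B_{J^2/2}(x)$, $e=\nu_P(y)$ and $\varrho\ge s+1/R$. By Lemma \ref{loc}, there is $\Delta=L\varrho$ such that the optimal moves from each $y'\in B_{J^2}(x)$ lie in the caps $C^\pm(y')$ of depth $\Delta^2$ at $y'\pm e$. Restricting the players to these caps does not change the equation for $\V v$ there. Note that $y''\in C^+(y')$ if and only if $y'\in C^-(y'')$. The \emph{window} of size $\varrho$ at $y$ is the union of the slabs
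\[
\W_j=y+je+\{h:|h-(h\cdot e)e|\le4J\Delta,\ |h\cdot e|\le4J\Delta^2\},\qquad|j|\le2J .
\]
It contains every restricted play of length $2J$ from $y$, and at most $Lk\varrho^{N+1}$ data points.

In case (a), the \emph{window game} uses only the data points in the window. Its equation is $U=\frac\alpha2(\max_{C^+}U+\min_{C^-}U)+\beta v$, with $U=v$ where one of the caps is empty. Its value agrees with $\V v$, up to a negligible error, at every point reachable from $y$ in $J$ moves. We pass to it whenever exact locality is needed.

Suppose that (a) holds for both $v$ and $v'$, and that $v'-v$ oscillates by at most $t$ on each slab. The slab of the token depends only on the coins. So \eqref{diff} gives, for reachable $y'\in\W_i$,
\begin{equation}\label{slab}
(\V v'-\V v)(y')=E\,(v'-v)\big(y+(i+\sj)e\big)+O(t).
\end{equation}
Let $\chi_e(y,X)=\V\ell_e(y)-\ell_e(y)$, where $\ell_e(y)=e\cdot y$. Away from the boundary, $|\chi_e|\le Lr^2$ because $|M\ell_e-\ell_e|\le\bar r^2$. Applying \eqref{slab} to a regular $P$ and its tangent plane at $y$ gives
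\begin{equation}\label{expand}
\V P(y)=P(y)+|\nabla P(y)|\,\chi_e(y,X)+\frac\alpha{2\beta}\Delta_\infty P(y)+O(L\rho/R).
\end{equation}

The next lemma shows that a small change of payoff rarely changes the moves. Put $\mu=k\rho^{N+1}$, so that $1\le\mu\le CR$.

\begin{lemma}\label{stab}
Let $X$ be Poisson with intensity comparable to $k$, with a point $y\in B_1(x)$ added, where $d(x)\ge2J^3$. Let $P$ be regular and $n^{-10}\le\sigma\le\kappa$. There is an event $\mathcal T_y$, determined by the window of size $\varrho=\rho+\sigma$, of probability at most
\[
\pi=\min\{1,L\mu^3\sigma/\rho\},
\]
with the following property. If $v$ is $\sigma$-close to $P$ near $x$, then its optimal play from $y$ stays within $L(r+\sigma)$ of the ideal play for $P$ with the same coins. Outside $\mathcal T_y$ it coincides with the optimal window play for $P$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{loc} and the Lipschitz bound on $y^\pm$. For the second we may assume $\sigma\le\rho$. By \eqref{slab}, $\V v-\V P$ is constant on the reachable points of each slab up to an error $L\sigma\rho$. So we let $\mathcal T_y$ be the event that two points of one slab have window values for $P$ within $t=L\sigma\rho$ of each other.

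One of these two points, say $y_1$, is not $y$. Fix the other $\mathsf n$ points of the window and one point $y_2$ among them. Move $y_1$ along a line in direction $e$. Since caps are convex, the line splits into at most $4\mathsf n+1$ intervals on which the graph of allowed moves is constant.

On such an interval, suppose $P(y_1)$ rises by $h$. By the maximum principle, the value at $y_1$ rises by some $h'\ge\beta h$, and every other value rises by at most $\alpha h'$. So the difference of the values at $y_1$ and $y_2$ rises by at least $\beta^2h$. Hence the positions of $y_1$ giving a tie have length at most $C\mathsf nt$ on each line. By the Mecke formula,
\[
\mathbb P(\mathcal T_y)\le Lk\rho^{N-1}t\,\E\,\mathsf n^2\le L\mu^3t/\rho^2.\qedhere
\]
\end{proof}

We now compute the mean drift of optimal play by symmetry.

\begin{lemma}\label{sym}
Consider a homogeneous Poisson cloud of intensity comparable to $k$ in $B_{2J^3}(0)$, with $0$ added and $\gamma\equiv1$. Let $P$ be regular with $P(0)=0$. Put $e=\nu_P(0)$ and $H=D^2P(0)$. The endpoint $Y$ of the optimal play from $0$ satisfies
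\[
\E Y=\frac\alpha\beta\frac{(I-e\otimes e)He}{|\nabla P(0)|}+O(L\rho/R).
\]
If $r\ge1/R$, then also $\E\,\V P(0)=\frac\alpha{2\beta}He\cdot e+O(L\eta/R)$.
\end{lemma}

\begin{proof}
The reflection $y\mapsto-y$ shows that $\E\chi_e(0)=0$. So \eqref{expand} gives $\E\V P(0)=\frac\alpha{2\beta}He\cdot e+O(L\rho/R)$. Since $Y=\sj e+O(L\rho)$, we also have
\[
\E\V P(0)=\E P(Y)=\nabla P(0)\cdot\E Y+\frac\alpha{2\beta}He\cdot e+O(L\rho/R).
\]
Thus $e\cdot\E Y=O(L\rho/R)$.

Let $e'\perp e$ be a unit vector, $S=e'\otimes e-e\otimes e'$, and $t=n^{-10}$. By rotation invariance, $P\circ\exp(tS)$ and $P$ have the same expected value at $0$. They are $Lt$-close. So \eqref{diff} and Lemma \ref{stab} give
\[
\E[\nabla P(Y)\cdot SY]=O(1/n).
\]
Inserting $\nabla P(Y)=\nabla P(0)+\sj He+O(L\rho/R)$, we obtain
\[
-|\nabla P(0)|\,e'\cdot\E Y+\frac\alpha\beta He\cdot e'=O(L\rho/R).
\]
This proves the first claim.

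Now let $r\ge1/R$, so that $\mu\le C$. Let $Y^0$ be the endpoint for the tangent plane of $P$. Every payoff between the tangent plane and $P$ is $L/R$-close to the plane. By Lemma \ref{stab}, its endpoint is within $L/R$ of $Y^0$ in $L^1$. Hence \eqref{diff} gives
\[
\E\V P(0)=\tfrac12\E[HY^0\cdot Y^0]+O(L/R^2).
\]
We have $Y^0\cdot e=\sj+O(Lr^2)$. The component of $Y^0$ orthogonal to $e$ is $O(Lr)$, and changing its sign preserves the law of $Y^0$. So the mixed terms vanish and the second claim follows.
\end{proof}

We also need a concentration estimate. Cut $B_3(x)$ into cubes $Q$ of side $\varrho\ge\rho$. Let $\xi(y,X)$ depend only on the window of size $\varrho$ at $y$, with $|\xi(y,X)|\le w_Q$ for $y\in Q$. Then w.o.p.
\begin{equation}\label{conc}
\Big|\frac1k\sum_{y\in X\cap B_3(x)}\xi(y,X)-\int_{B_3(x)}\E\,\xi(y,X\cup\{y\})\,\phi(y)\,dy\Big|\le L\varrho^N\Big(\sum_Qw_Q^2\Big)^{1/2}.
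\end{equation}
Indeed, after a negligible truncation the sum over $Q$ is at most $Lk\varrho^Nw_Q$. It depends only on the points within $L\varrho$ of the cubes $Q+j\nu_P(x)$, $|j|\le2J$. So the cubes split into $L$ classes of independent terms, and Hoeffding's inequality applies to each class.

\subsection{Consistency of $A\V$}
\begin{proof}[Proof of Lemma \ref{cons}]
Write $P=P_q$, $\tilde P=P+\frac\alpha{2\beta}\Delta_\infty P$ and $\xi=\V P-\tilde P$. By Taylor's formula, $\bar A_\phi\tilde P-P-\beta^{-1}\mathcal LP$ and its gradient are $O(R^{-2})$.

On $B_3(x)$, split $\tilde P$ into a quadratic polynomial and a remainder $O(R^{-2})$. Apply \eqref{vc} to the superlevel sets of the polynomial inside $B_1(x)$, $B_1(x')$ and their differences. Apply \eqref{Alip} to the remainder. Since $k^{-1/2}+R^{-2}\le\eta/R$, the function $(A-\bar A_\phi)\tilde P$ satisfies the required bounds. It remains to treat $A\xi$.

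If $q=0$ and $d(x)<2J^3$, then $|\xi|\le L\eta$ by Lemma \ref{loc}(b), and \eqref{Alip} finishes the proof. Otherwise $|\xi|\le L\rho^2$ by \eqref{expand}. If $r\le1/R$, this is at most $L\eta/R$, and we use \eqref{Alip} again.

Let $r>1/R$. On the window at $y$, the cloud can be coupled with a homogeneous one with failure probability $L/R$. So Lemma \ref{sym} gives $|\E\xi(y)|\le L\eta/R$. Apply \eqref{conc} to $\xi$ times the indicator of a ball, and then of a difference of the two balls. The deviations are at most $Lr^{2+N/2}$ and $Lr^{2+N/2}(h+r)^{1/2}$. This suffices because $r^{2+N/2}\le k^{-1/2}$. A union bound over fine grids of $x,x',q$ completes the proof.
\end{proof}

\subsection{Consistency of $K_v$}
\begin{proof}[Proof of Lemma \ref{kernel}]
Write $P=P_q$. For $y\in B_1(x)$, the point $y+\Theta_yY$ is the endpoint of optimal play from $y$, in a homogeneous cloud, for the payoff
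\[
P^y(y')=\frac{|\nabla u(y)|}{|\nabla u(z)|}P\big(z+\Theta_y^{-1}(y'-y)\big).
\]
We have $|\nabla P^y(y)-\nabla P(y)|\le C|q|/d'$, and $|D^2P^y-D^2P|\le L/(Rd')$ near $x$. So we can choose $\sigma=n^{-c}/d'\ge\rho/d'$ such that $v$ and all the $P^y$ are $\sigma$-close to $P$.

Use Lemma \ref{stab} with this $\sigma$, and put $\Delta_1=L(r+\sigma)$. Then
\begin{equation}\label{gain}
\Delta_1\pi\le L\min\{r+\sigma,\mu^3\sigma\}\le\kappa/d' .
\end{equation}
Indeed, the first entry works if $r\le n^{-c/(6N+6)}/R$. Otherwise $\mu^3\le Cn^{c/2}$, and the second entry works.

Let $\bar Y_y$ be the endpoint of the ideal play from $y$. Let $w(y)$ be the expected oscillation of $\varphi$ on $B_{\Delta_1}(\bar Y_y)$. For fixed coins, $y\mapsto\bar Y_y$ is bi-Lipschitz with constant $2$. As $\varphi$ is simple, $\int_{B_1(x)}w\le C\Delta_1$. With $Q_P$ computed in the window, Lemma \ref{stab} gives
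\[
|Q_v\varphi(y)-Q_P\varphi(y)|\le w(y)\mathbf 1_{\mathcal T_y},\qquad|Q_P\varphi(y)-E\varphi(\bar Y_y)|\le w(y).
\]

Apply \eqref{conc} on $B_1(x)$ to $w(y)\mathbf 1_{\mathcal T_y}$ and to $Q_P\varphi(y)-E\varphi(\bar Y_y)$, the latter truncated at $\pm w(y)$. Neither depends on $v$. We can take $w_Q\le L\varrho$, except on $L\varrho^{1-N}$ cubes where $w_Q\le2$. So the deviations are at most $L\varrho^{(N+1)/2}\le\kappa/d'$. The empirical average of the deterministic function $E\varphi(\bar Y_y)$ deviates by at most $Lk^{-1/2}$. Together with \eqref{gain}, this gives
\[
K_v\varphi(x)=\bar A_\phi\big[\E\,Q_P\varphi\big](x)+O(\kappa/d').
\]

Finally, couple the cloud on the window at $y$ with one of intensity $k\phi(z)$. If $\pi<1$, this fails with probability at most $L\mu/d'\le L\pi$. Lemma \ref{stab} for $P^y$ then gives
\[
|\E Q_P\varphi(y)-\E\varphi(y+\Theta_yY)|\le L\pi w(y).
\]
Integrating and using \eqref{gain} proves the lemma.
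\end{proof}

\begin{proof}[Proof of Lemma \ref{step}]
Off the layer, apply Lemma \ref{kernel} to the coordinate functions, with $d'=d(x)$ and with $(z,q)$ a grid point nearest to $(x,q_x)$. Lemma \ref{sym} then gives the formula for $E\sZ$.

By \eqref{vc} on cubes of side $r$, the noise step can be coupled with $\mathsf U$ as stated. By Lemma \ref{loc}(a) or (b), every later move is $\pm\nu(x)+O(\kappa)$. This gives the coupling off the layer. In the layer, the sum of the signs is a stopped martingale of bounded variance, with mean zero given the noise step. The remaining bounds follow.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{s3}

Call $n$ \emph{sparse} if $N\ge6$ and $r\ge R^{-2/3}$. From $R^3\le\kappa k$ we get
\begin{equation}\label{dich}
\eta\le\kappa r\quad\text{if $n$ is sparse},\qquad\theta\le\kappa\quad\text{otherwise}.
\end{equation}
Define, in the original variables,
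\[
\mathcal I=-\frac{\dv(m\nabla u)}{(N+p)\phi},\qquad\mathsf w=\frac{\beta m|\nabla u|}\phi ,
\]
and carry these functions to $\D$ by composition with the dilation. For sparse $n$ put
\[
\mathcal S(X)=r^{-2}\sum_{y\in X,\ d(y)>J^4}\mathsf w(y)\,\chi_{\nu(y)}(y,X),
\]
with $\chi$ computed in the window of size $\rho$. Otherwise put $\mathcal S=0$. We prove three statements.

\textbf{(R.1)} W.o.p.\ \eqref{fix} has a unique solution. It is admissible and $|v-u|\le L\eta d$.

\textbf{(R.2)} $n\Var\big(F_n-\frac1n\sum_i\mathcal I(Z_i)-\frac\theta n\mathcal S\big)\le\kappa(1+\theta^2)$.

\textbf{(R.3)} $\Sigma_*$ exists in $(0,\infty)$. Along sparse $n$, the pair $n^{-1/2}\big(\sum_i\mathcal I(Z_i),\,\mathcal S-\E\mathcal S\big)$ converges to two independent centered Gaussians with variances $V_1$ and $V_2$.

We will use the following heat kernel bounds. Let $\bar K\varphi=\bar A\,\E\varphi(\cdot+Y)$, where $|Y|\le J$ and $|\E Y|\le C/R$. For $N+4\le t\le R^2$, the kernel $\mathsf p_t$ of $\bar K^t$ satisfies
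\begin{equation}\label{heat}
|D^j\mathsf p_t|\le Ct^{-(N+j)/2}\quad(j\le3),\qquad D^j\mathsf p_t\text{ is negligible outside }B_{L\sqrt t}(0).
\end{equation}
The first bound follows by Fourier inversion, since the characteristic function of $\mathsf U$ is bounded by $(1+c|\xi|^2)^{-1/2}$. The second follows by writing $\bar K^t=\bar K^{N+4}\bar K^{t-N-4}$ and applying Hoeffding's inequality. We write $K^0_z$ for $\bar K$ when $Y=\sj\nu(z)$.

\subsection{Convergence}
Let $W$ solve $\mathcal AW=-1/R$ in $\D$ with $W=0$ on $\partial\D$, and put $\sd=W+J^5$. By Hopf's lemma, $\sd$ is comparable to $d+J^5$, and $|\nabla W|\ge c$ where $\sd\le cR$.

\begin{lemma}\label{bar}
Let $K$ be an average of kernels $K_v$ with admissible $v$, on the event of Lemma \ref{step}.

(1) For a large constant $C_0$, the function $\Psi_0=\sd\log(C_0R/\sd)$ satisfies $\Psi_0-K\Psi_0\ge c/\sd$ in $\D'$.

(2) Let $0<\vartheta<1$, $z_0\in\partial\D$ and $J^6\le h\le CR$. Put
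\[
\mathsf r^2=h^2+(x-z_0)\cdot a(z_0)^{-1}(x-z_0),\qquad\Psi_1=\sd^\vartheta\mathsf r^{2-N-2\vartheta}.
\]
Then $\Psi=\Psi_1+CR^{1-N-\vartheta}\Psi_0$ satisfies $\Psi-K\Psi\ge c\Psi_1/\sd^2$ in $\D'$. Here $c$ and $C$ depend on $\vartheta$.
\end{lemma}

\begin{proof}
Both $\Psi_i$ are positive, so killing only lowers $K\Psi_i$. Since $\sd\le C\mathsf r$, they satisfy $|D^j\Psi_i|\le C\Psi_i\sd^{-j}$ for $j\le3$. By Taylor's formula and Lemma \ref{step}, off the layer,
\[
K\Psi_i-\Psi_i\le\beta^{-1}\mathcal A\Psi_i+C\Psi_i/(J\sd^2).
\]
In the layer the same holds with $\beta^{-1}\mathcal A$ replaced by $\frac12\tilde a:D^2$, for some $cI\le\tilde a\le CI$. There $\sd\le C\mathsf r/J$ and $\sd\le L$. So the negative term coming from concavity in $\sd$ dominates for both functions.

Off the layer, $\mathcal A\Psi_0\le-1/R-c|\nabla W|^2/\sd\le-c/\sd$. This proves (1).

For (2) let $l=N-2+2\vartheta$. We use $a(x)=a(z_0)+O(\mathsf r/R)$ and $\nabla W\cdot(x-z_0)=\sd-J^5+O(\mathsf r^2/R)$. They give
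\[
\frac{2\mathcal A\Psi_1}{\beta\Psi_1}\le-\vartheta(1-\vartheta)\frac{a\nabla W\cdot\nabla W}{\sd^2}-\frac{2\vartheta l}{\mathsf r^2}\Big(1-\frac{J^5}\sd\Big)+\frac{l(l+2-N)}{\mathsf r^2}+\frac C{\sd R}.
\]
Since $l+2-N=2\vartheta$, the two middle terms add up to $O(1/(J\sd^2))$. Hence $\Psi_1-K\Psi_1\ge c\Psi_1/\sd^2$ where $\sd\le cR$. Elsewhere $\Psi_1/\sd^2\le CR^{-N-\vartheta}$, and the multiple of $\Psi_0$ compensates.
\end{proof}

\begin{proposition}\label{conv}
Statement (R.1) holds, with slopes $|q_x|\le L\eta$. Put $q_x=0$ in the layer. Then near every $x$ the solution $v$ is $L(\eta/d(x)+r^{N/2})$-close to $P_{q_x}$.
\end{proposition}

\begin{proof}
For $\tau\in[0,1]$ consider
\[
v=A\V v-f/\beta-(1-\tau)\mathcal E_0 .
\]
Since caps are occupied, at most $CR$ noise steps lead from any point to $\{\gamma=0\}$. By \eqref{diff}, some iterate of the right side is therefore a strict contraction. So there is a unique solution, continuous in $\tau$ in the supremum norm. It equals $u$ for $\tau=0$ and solves \eqref{fix} for $\tau=1$.

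Let $w=v-u$, extended by zero. Let $\|w\|_*$ be the least $\lambda$ such that, for all $x\in\D'$, we have $|w(x)|\le\lambda d(x)$ and $w$ is within $\lambda/d(x)$ of an affine function on $B_2(x)\cap\D'$. We will find a power $\Lambda$ of $\log n$ such that, for $\lambda=\eta\Lambda^5$,
\begin{equation}\label{boot}
\|w\|_*\le\lambda\quad\Longrightarrow\quad\|w\|_*\le\lambda/2 .
\end{equation}
By continuity, $\|w\|_*\le\lambda$ then holds at $\tau=1$, and Steps 1 and 2 give the proposition. In the rest of the proof we assume $\|w\|_*\le\lambda$, and $L$ does not depend on $\Lambda$.

\emph{Step 1: small scales.} Off the layer, let $q_x$ be the slope of the affine function. Comparing overlapping balls gives $|q_x-q_z|\le C\lambda(1+|x-z|)/d(z)$ for $|x-z|\le d(z)/2$. It also shows that $w$ is within $C\lambda h^2/d$ of that affine function on $B_h(x)$, for $1\le h\le d/2$. Hence
\begin{equation}\label{interp}
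|q_x|\le Ch^{-1}\sup_{B_h(x)}|w|+C\lambda h/d(x),
\end{equation}
and in particular $|q_x|\le C\lambda$.

Let $P$ be $u$ plus the affine function, or $P=u$ if $x$ is in the layer. Then $|v-P|$ and $|\V v-\V P|$ are at most $L\lambda/d(x)$ on $B_{2J^3}(x)$. Moreover
\[
v-P=A(\V v-\V P)+\mathcal E_{q_x}-(1-\tau)\mathcal E_0+\beta^{-1}(\mathcal LP-\mathcal Lu).
\]
By \eqref{Alip} and Lemma \ref{cons}, for $y,y'$ near $x$ and $h=|y-y'|$,
\begin{equation}\label{mod}
|(v-P)(y)-(v-P)(y')|\le\frac{L\lambda}{d(x)}(h+r)+L\sqrt{\frac{h+r}k}.
\end{equation}
The last term is at most $Lr^{N/2}(h+r)$. So $v$ is admissible and has the stated closeness.

\emph{Step 2: size.} By \eqref{diff}, $w=Kw+\tau\mathcal E_0$, where $K=\int_0^1K_{u+sw}\,ds$. Since $|\mathcal E_0|\le L\eta/\sd$, comparison with $\Psi_0$ gives $|w|\le L\eta d$.

\emph{Step 3: flatness.} If $d(z)\le\Lambda^2$, then $|w|\le L\eta\Lambda^4/d(z)$ on $B_2(z)$. Now let $d=d(z)>\Lambda^2$, $T=\lfloor(d/\Lambda)^2\rfloor$, and $x\in B_{Ld/\Lambda}(z)$. By Step 2 and \eqref{interp} with $h=d/\Lambda$,
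\[
|q_x|\le L\eta\Lambda+C\lambda/\Lambda .
\]
By Lemma \ref{step}, the drift of $K$ at $x$ is $O(1/d)$, and the steps of $K$ and $K_z^0$ can be coupled within $L/\Lambda$ with probability $1-\kappa$. We use the drift for the affine part of $w$, and the coupling with \eqref{mod} for the rest. As $k^{-1/2}\le C\lambda/d$, the function $g=w-K_z^0w$ satisfies
\[
|g(x)|\le L(\eta\Lambda+\lambda\Lambda^{-1/2})/d .
\]

Write $w=(K_z^0)^Tw+\sum_{t<T}(K_z^0)^tg$. By \eqref{heat}, on $B_2(z)$ the term $(K_z^0)^tg$ is within $L(1+t)^{-1}\sup_{B_{Ld/\Lambda}(z)}|g|$ of an affine function. The first term is within $L\eta d/T$ of one. Altogether
\[
\|w\|_*\le L(\eta\Lambda^4+\lambda\Lambda^{-1/2}).
\]
Taking $\Lambda\ge16L^2$ proves \eqref{boot}.
\end{proof}

By \eqref{diff} and Lemma \ref{loc}(b), $|\V v-u|\le L\eta R$. Undoing the dilation gives part (1) of Theorem \ref{main}.

\subsection{The adjoint problem}
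Statement (R.2) is stable under differences in $\psi$, so we may assume $\psi\ge0$. Let $v,v'$ be admissible and $K=\int_0^1K_{v_\tau}d\tau$. The finite measure
\[
G=\frac1{\beta R^2}\sum_{t\ge0}(\psi\,dx)K^t
\]
on $\D'$ satisfies
\begin{equation}\label{adj}
\int(\varphi-K\varphi)\,dG=\frac1{\beta R^2}\int\psi\varphi\,dx .
\end{equation}
We show that on unit balls $G$ reproduces both $m$ and its gradient.

\begin{lemma}\label{green}
Fix $\vartheta\in(\frac34,1)$. There is $c_1>0$ such that for each $z\in\D$, w.o.p.\ uniformly in $z$, the following holds for all admissible $v,v'$. For every $y\in\D$,
\begin{equation}\label{Gup}
G(B_1(y))\le L\Big(\frac{d(y)}R\Big)^\vartheta,\qquad\Big|\int_{B_1(z)}(x-z)\,dG\Big|\le\frac L{d(z)}\Big(\frac{d(z)}R\Big)^\vartheta .
\end{equation}
If $d(y),d(z)\ge n^{-c_1}R/2$ and $\varphi$ is simple with support in $B_2(y)$, then
\begin{equation}\label{Gas}
\int\varphi\,dG=m(y)\int\varphi\,dx+O(\kappa),\qquad\int_{B_1(z)}(x-z)\,dG=\frac{|B_1|}{N+2}\nabla m(z)+O\Big(\frac\kappa R\Big).
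\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: large scales.} Insert the barriers of Lemma \ref{bar} into \eqref{adj}. The first gives $\int d^{-1}dG\le LR^{N-1}$. For the second, let $z_0$ be a boundary point nearest to $y$ and $h=d(y)+J^6$. Then $\Psi\le LR^{2-N-\vartheta}$ on the support of $\psi$, and $\Psi_1/\sd^2\ge ch^{-N-\vartheta}$ on $B_h(y)$. Hence
\begin{equation}\label{big}
G(B_h(y))\le Lh^N(h/R)^\vartheta .
\end{equation}
In particular the layer has mass at most $LR^{N-1-\vartheta}$.

Let $|D^j\varphi|\le R^{-j}$ for $j\le2$. Solve $-R^2\mathcal A\zeta=\varphi$ in $\D$ with $\zeta=0$ on $\partial\D$. Schauder estimates give $|D^j\zeta|\le CR^{-j}$ for $j\le3$. By Lemma \ref{step}, $\beta R^2(\zeta-K\zeta)-\varphi$ is $O(\kappa R/d)$ off the layer. It is $O(LR)$ in the layer. Since $\int\psi\zeta=\int m\varphi$, equation \eqref{adj} yields
\begin{equation}\label{macro}
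\Big|\int\varphi\,dG-\int\varphi m\,dx\Big|\le n^{-c_2}R^N
\end{equation}
for some $c_2>0$. We fix $\ell=n^{-c_3}R$, with $c_3>0$ so small that $(N+4)c_3\le c_2$ and $\ell\ge\sqrt R$.

\emph{Step 2: unit balls.} For $\bar K$ as in \eqref{heat} and $s_t=\bar K^ts$, equation \eqref{adj} gives
\begin{equation}\label{duh}
\int s\,dG=\int s_T\,dG+\sum_{t<T}\int(K-\bar K)s_t\,dG+\frac1{\beta R^2}\sum_{t<T}\int\psi s_t\,dx .
\end{equation}
Take $s\in C^2_c(B_3(y))$ with $\|s\|_{C^2}\le1$, $\bar K=K_y^0$, and $L\sqrt T\le d=d(y)$. Split $s_t$ into its tangent plane at $x$ and a remainder. Lemma \ref{step} and \eqref{heat} give
\[
|(K-K^0_y)s_t(x)|\le(\kappa+L\sqrt T/d)(1+t)^{-(N+2)/2}\quad\text{on }B_{L\sqrt{1+t}}(y),
\]
and a negligible bound elsewhere. So the first sum in \eqref{duh} is at most
\[
(\kappa+L\sqrt T/d)\sup_{x\in B_{d/2}(y)}G(B_1(x)).
\]
The second sum is $O(T/R^2)$.

Let $M_*=\sup_yG(B_1(y))(R/d(y))^\vartheta$, and let $\Lambda$ be a large power of $\log n$. If $d\ge\Lambda^2$, take $T=\lfloor(d/\Lambda)^2\rfloor$ and bound $\int s_T\,dG$ by \eqref{big}. If $d<\Lambda^2$, use \eqref{big} directly. This gives
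\[
M_*\le L\Lambda^{2N+2}+(\kappa+L/\Lambda)M_*,
\]
with $L$ independent of $\Lambda$. The first bound in \eqref{Gup} follows.

Next let $d(y)\ge n^{-c_3/2}R$ and $T=\lfloor\ell^2\rfloor$. Applying \eqref{macro} to $s_T$ in \eqref{duh} gives $\int s\,dG=m(y)\int s+O(\kappa)$. A simple function lies between two smooth functions whose $C^2$ norms are $O(n^{2c})$ and whose $L^1$ distance is $O(n^{-c})$. Taking $c$ small proves the first formula in \eqref{Gas} for these $y$.

\emph{Step 3: first moments.} Let $s(x)=(x-z)_i\mathbf 1_{B_1(z)}(x)$ and $d=d(z)$. If $d\le L$, the second bound in \eqref{Gup} follows from the first. Otherwise let $1\le T\le(d/L)^2$.

Round the slopes of $v$ and $v'$ at $z$ to the grid, interpolate linearly in $\tau$, and round again to get $q_\tau$. Put
\[
\hat K=\int_0^1\hat K_{z,q_\tau}\,d\tau,\qquad\bar K\varphi=\bar A\,\E\varphi(\cdot+Y),
\]
where $Y$ now denotes the corresponding mixture over $\tau$. By Lemma \ref{sym}, $|\E Y|\le C/R$. Only polynomially many functions $s_t=\bar K^ts$ can occur, so Lemma \ref{kernel} applies to all of them.

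Since $\int s=0$, \eqref{heat} gives $|D^js_t|\le Ct^{-(N+1+j)/2}$ for $j\le2$ and $t\ge N+4$. For smaller $t$, the function $s_t$ is a bounded multiple of a simple function. Only the ball $B^t=B_{L\sqrt{1+t}}(z)$ contributes to the $t$-th term of \eqref{duh}.

For $x\in B^t$, the function $v_\tau$ is $\kappa/d'$-close to $P_{q_\tau}$ near $x$, with $d'=d/(1+|x-z|)$. Apply Lemma \ref{kernel} to $s_t$ minus its tangent plane at $x$, or to $s_t$ itself if $t<N+4$. By Lemmas \ref{step} and \ref{sym}, the drifts of $K$ and $\hat K$ at $x$ differ by at most $\kappa/d+C|x-z|/R^2$. Hence
\begin{equation}\label{e1}
|(K-\hat K)s_t|\le\Big(\frac\kappa d+\frac{L\sqrt T}{R^2}\Big)(1+t)^{-(N+2)/2}\qquad\text{on }B^t .
\end{equation}

Put $\hat s_t(y)=\E s_t(y+\Theta_yY)$. Then $(\hat K-\bar K)s_t=f_t+\bar Ag_t$, where
\[
f_t=(\bar A_\phi-\bar A)\hat s_t,\qquad g_t=\hat s_t-\E s_t(\cdot+Y).
\]
We claim that
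\begin{equation}\label{e2}
|f_t|+|\nabla f_t|\le\frac LR(1+t)^{-(N+2)/2},\qquad\|g_t\|_{L^1}\le\frac L{R(1+t)} .
\end{equation}
The first bound holds because $\bar A_\phi-\bar A$ integrates against a smooth weight of size $C/R$ and mean zero on a unit ball. For the second, use $|\Theta_y-I|\le C|y-z|/R$ and Taylor's formula. The first-order term is $\nabla s_t(y)\cdot(\Theta_y-I)\E Y$, and $|\E Y|\le C/R$. For $t<N+4$ the Lipschitz bound suffices, except that for $t=0$ the jump of $s$ contributes a shell of width $L/R$.

Take $\sqrt T$ comparable to $d/L$. Inserting \eqref{e1}, \eqref{e2} and the first bound of \eqref{Gup} into \eqref{duh} gives the second bound of \eqref{Gup}.

\emph{Step 4: the gradient of $m$.} Let $T=\lfloor\ell^2\rfloor$ and $d\ge n^{-c_1}R/2$. We take $c_1$ small compared with all the exponents obtained so far. Then \eqref{e1} and the last sum in \eqref{duh} contribute $O(\kappa/R)$. By \eqref{e2} and Step 2, with a partition of unity for $f_t$,
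\[
\sum_{t<T}\int(\hat K-\bar K)s_t\,dG=m(z)\sum_{t<T}\int(\hat Ks_t-s_t)\,dx+O(\kappa/R).
\]

The adjoint of $\bar A_\phi$ maps $1$ to $1+O(R^{-2})$. The inverse Jacobian of $y\mapsto y'=y+\Theta_yY$ is $1-\dv_y(\Theta_yY)|_{y=y'}+O(L/R^2)$. The middle term is linear in $Y$, so its mean is $O(R^{-2})$. Therefore
\[
\Big|\int(\hat Ks_t-s_t)\,dx\Big|\le LR^{-2}\|s_t\|_{L^1}\le LR^{-2}(1+t)^{-1/2}.
\]
These terms sum to at most $L\ell/R^2\le\kappa/R$. Finally, \eqref{macro} and Taylor's formula for $m$ give
\[
\int s_T\,dG=\int s_Tm\,dx+O(\kappa/R)=\frac{|B_1|}{N+2}\partial_im(z)+O(\kappa/R).\qedhere
\]
\end{proof}

\subsection{The influence of one data point}
For a function $\Phi$ of the cloud write $\partial_z\Phi=\Phi(X\cup\{z\})-\Phi(X)$. In this subsection $X$ consists of the first $n-1$ points, $z$ is the last point, and $X'=X\cup\{z\}$. The parameter $\epsilon$ is the same for both clouds. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives
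\[
\Var\Phi(X')\le n\,\E(\partial_z\Phi)^2 .
\]
So (R.2) follows from the next lemma.

\begin{lemma}\label{infl}
$\E\big(n\,\partial_zF_n-\mathcal I(z)-\theta\,\partial_z\mathcal S\big)^2\le\kappa(1+\theta^2)$.
\end{lemma}

\begin{proof}
All terms are bounded by a power of $n$. So we may assume that the preceding results hold for both clouds. Lemma \ref{green} applies because $z$ is independent of $X$.

Let $v,v'$ solve \eqref{fix} for $X,X'$. Let $U$ and $U'$ be the values $\V v'$ computed on $X$ and on $X'$. Let $A'$ be the average for $X'$. The symbols $A,\deg,K,G$ refer to $X$. By \eqref{diff}, $v'-v=K(v'-v)+s$ with $s=A'U'-AU$. Thus \eqref{adj} gives
\begin{equation}\label{rep}
n\,\partial_zF_n=\beta Rk\int s\,dG .
\end{equation}
Put $a_y=U'(y)-U(y)$ for $y\in X$. Direct computation and \eqref{vc} give
\begin{gather}
\deg(x)s(x)=\sum_{y\in X}a_y\mathbf 1_{B_1(y)}(x)+\mathbf 1_{B_1(z)}(x)\big[U'(z)-v'(x)-f(x)/\beta\big],\label{src}\\
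\frac k{\deg(x)}=\frac1{|B_1|\phi(x)}+O(\kappa/R).\label{deg}
\end{gather}

\emph{Step 1: bounds.} Let $d=d(z)$. By Proposition \ref{conv}, Lemma \ref{loc}(a) or (c) applies at $z$ on both clouds, with window size $\varrho=L(\rho+Rk^{-1/2}/d)$. For the sharp cutoff in the layer we use case (b) instead, with $\varrho=L\sqrt\eta$.

The restriction of $U'$ to $X$ solves the cap-restricted equation for $U$, except at points whose optimal move is $z$. At such a point, compare $z$ with a point of $X$ in the cap of depth $\bar r^2$. Lemma \ref{loc} shows that the defect is at most $L\varrho^2$. Hence $|a_y|\le L\varrho^2$, and $a_y$ is negligible outside the window at $z$. By \eqref{scales},
\begin{equation}\label{asum}
\sum_y|a_y|\le Lk\varrho^{N+3}\le Lr^2+\frac\kappa R+\frac B{d^2}.
\end{equation}
Here $B^2=Lk^2(Rk^{-1/2})^{2N+6}$ for the interpolated cutoff, and $B^2=Lk^2\eta^{N+3}$ for the sharp one. By \eqref{range} and \eqref{range2} respectively, $B^2\le\kappa R$.

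In the layer, the square bracket in \eqref{src} is $O(1)$. Off the layer put $a_z=U'(z)-v'(z)-\frac\alpha{2\beta}\Delta_\infty u(z)$. By \eqref{expand} and admissibility, $|a_z|\le Lr^2+\kappa/d$. With $h=x-z$ and $q_z$ the slope of $v'$, the bracket equals
\begin{equation}\label{br}
a_z+\frac\alpha{2\beta}\Delta_\infty u-\frac f\beta-(\nabla u+q_z)\cdot h-\frac12D^2u\,h\cdot h+O(\kappa/d),
\end{equation}
where the coefficients are evaluated at $z$. By \eqref{Gup}, in all cases
\[
|n\,\partial_zF_n|\le LR\big(r^2+d^{-1}+Bd^{-2}\big)(d/R)^\vartheta .
\]
Also $|\partial_z\mathcal S|\le L$. So the event $\{d\le n^{-c_1}R\}$ contributes at most
\[
L\big(\theta^2n^{-c_1}+n^{-c_1(2\vartheta-1)}+B^2R^{1-2\vartheta}\big).
\]
This is at most $\kappa(1+\theta^2)$ once $\vartheta$ is fixed close enough to $1$.

\emph{Step 2: the bulk.} Let $d>n^{-c_1}R$, decreasing $c_1$ if necessary. Insert \eqref{Gas} and \eqref{deg}--\eqref{br} into \eqref{src}. With $\mathsf a=a_z+\sum_{y\in X}a_y$, we find
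\begin{multline*}
\phi\,k\int s\,dG=m\Big[\mathsf a+\frac\alpha{2\beta}\Delta_\infty u-\frac f\beta-\frac{\Delta u}{2(N+2)}+\frac{\nabla\log\phi\cdot\nabla u}{N+2}\Big]\\-\frac{\nabla m\cdot\nabla u}{N+2}+O(\kappa r^2+\kappa/R).
\end{multline*}
Since $f=\mathcal Lu$, the main term is $m\mathsf a-\dv(m\nabla u)/(N+2)$. By \eqref{rep},
\begin{equation}\label{bulk}
n\,\partial_zF_n=\mathcal I(z)+\frac{\beta m(z)}{\phi(z)}R\,\mathsf a+O(\kappa(1+\theta)).
\end{equation}
If $n$ is not sparse, then $R|\mathsf a|\le L\theta+\kappa\le\kappa$, and the proof is complete.

\emph{Step 3: sparse $n$.} Let $e=\nu(z)$ and
\[
\Xi(z,X)=r^{-2}\Big(\chi_e(z,X')+\sum_{y\in X}\big(\chi_e(y,X')-\chi_e(y,X)\big)\Big).
\]
Only $L$ terms matter, and each is $O(Lr^2)$. By \eqref{dich} and Proposition \ref{conv}, $v'$ is $\kappa r$-close to $\nabla u(z)\cdot y$ near $z$. So \eqref{slab} gives, on both clouds and for $y$ in the window,
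\[
\V v'(y)=|\nabla u(z)|\,\chi_e(y)+E\,v'(y+\sj e)+O(\kappa r^2).
\]
The middle term cancels in $a_y$. At $y=z$ it equals $v'(z)+\frac\alpha{2\beta}\Delta_\infty u(z)+O(\kappa/R)$. Therefore
\[
\mathsf a=|\nabla u(z)|\,r^2\,\Xi+O(\kappa r^2+\kappa/R).
\]

Within distance $L$ of $z$, both $\nu$ and $\mathsf w$ vary by at most $L/R\le\kappa r$. By \eqref{slab}, $\chi_{\nu(y)}=\chi_e+O(\kappa r^2)$ there. Hence
\begin{equation}\label{dS}
\partial_z\mathcal S=\mathsf w(z)\,\Xi(z,X)+O(\kappa).
\end{equation}
Together with \eqref{bulk}, this proves the lemma.
\end{proof}

\subsection{Gaussian limit}
It remains to prove (R.3).

\begin{lemma}\label{const}
$\Sigma(\lambda)$ converges to a finite positive limit as $\lambda\to\infty$.
\end{lemma}

\begin{proof}
In this proof $r=\lambda^{-1/(N+1)}$, windows have size $r$, and $J,L,\kappa$ refer to $\lambda$ in place of $n$. Up to negligible errors we may compute $\chi$ in the cap-restricted game or in the window game. Put $\xi=r^{-2}\chi$. It is bounded by $L$ and has mean zero by reflection.

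\emph{Convergence.} By the Mecke formula, $\Sigma(\lambda)=\E[\xi(0)\sum_y\xi(y)]$, computed in $\Pi\cup\{0\}$. The sum runs over the points whose windows meet the window at $0$. Everything is determined by the cloud in $L$ slabs, each of volume $L/\lambda$.

Let $\lambda\le\lambda'\le2\lambda$ and $t=(\lambda/\lambda')^{1/(N+1)}$. Use the same $J$ and $\Delta/r$ for both intensities. In coordinates with $e=e_N$, map the $j$-th slab by
\[
je+(h',h_N)\longmapsto je+(th',t^2h_N).
\]
This carries intensity $\lambda$ to intensity $\lambda'$. A displacement $e+h$ is an allowed move if and only if
\[
h_N>-\Delta^2\quad\text{and}\quad|h'|^2+2h_N+h_N^2<0 .
\]
Both conditions are invariant under the map, apart from the term $h_N^2\le Lr^4$. So with probability $1-Lr^2$ the graph of moves is preserved, and then so is $\xi$. Thus $|\Sigma(\lambda)-\Sigma(\lambda')|\le\kappa$. Summing over dyadic intensities, $\Sigma_*$ exists and $|\Sigma(\lambda)-\Sigma_*|\le\kappa$.

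\emph{Positivity.} Because of this rate, it suffices to show $\Sigma(\lambda)\ge1/L$. Let $\Phi=\sum_{y\in\Pi\cap Q}\xi(y)$, and let $b_j$ be the variance of its $j$-th Poisson chaos. Then $\Var\Phi=\sum_{j\ge1}b_j$, and
\[
I_1:=\lambda\int\E(\partial_z\Phi)^2dz=\sum jb_j,\qquad I_2:=\lambda^2\iint\E(\partial_z\partial_{z'}\Phi)^2dz\,dz'=\sum j(j-1)b_j .
\]
By the Cauchy--Schwarz inequality, $\Var\Phi\ge I_1^2/(I_1+I_2)$. This is a version of the reverse Poincar\'e inequality of \cite{ST}. By locality, $I_1+I_2\le L\lambda|Q|$. So it suffices to show $\E\,\Xi^2\ge1/L$.

Let $\Lambda$ be a large power of $\log\lambda$. Let $\mathcal B$ be a box with side $r^2/\Lambda$ in direction $e$ and all other sides $r/\Lambda$. The set of $y$ for which $\partial C^+(y)$ or $\partial C^-(y)$ meets $\mathcal B$ has volume at most $Lr^{N+1}/\Lambda$. With probability at least $\frac12$, this set contains no data point and the caps of the points of $\mathcal B$ are occupied. Independently, the lower and upper thirds of $\mathcal B$ both contain data points with probability at least $c\Lambda^{-2N}$.

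On these events all points of $\mathcal B$ have the same neighbors. So the value at any $z\in\mathcal B$ is $\alpha c_*+\beta e\cdot z$, with $c_*$ independent of $z$. A point $z$ added in the middle third is never the best move for either player, and it changes no other value. Hence $\Xi(z)=\alpha r^{-2}(c_*-e\cdot z)$. The average of its square over the middle third is at least $c\Lambda^{-2}$. By stationarity, $\E\,\Xi^2\ge1/L$.
\end{proof}

\begin{lemma}\label{clt}
Let $h\in C^\infty(\overline\Omega)$ with $\int h\phi=0$. Along sparse $n$, the pair $n^{-1/2}(\sum_ih(Z_i),\mathcal S-\E\mathcal S)$ converges to two independent centered Gaussians with variances $\int h^2\phi$ and $V_2$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ consist of the first $n'$ sample points, where $n'$ is an independent Poisson variable of mean $n-\sqrt n\log n$. W.o.p.\ $0\le n-n'\le L\sqrt n$.

In a homogeneous cloud, $\Xi(z)$ changes sign under reflection through $z$. Formula \eqref{dS} holds for $d(z)\ge2J^4$, and elsewhere $\partial_z\mathcal S=O(\kappa)$ since $m$ vanishes on the boundary. Coupling with a homogeneous cloud therefore gives
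\begin{equation}\label{zero}
\E\,\partial_z\mathcal S(\mathcal P)=O(\kappa)\qquad\text{for all }z.
\end{equation}
By the Mecke formula, the covariance of $\sum_{\mathcal P}h$ and $\mathcal S(\mathcal P)$ is $O(\kappa n)$.

The Mecke formula also writes $\Var\mathcal S(\mathcal P)$ as an integral over $y$ of a diagonal term and a two-point term. Their integrands are bounded by $L$, and the second point ranges over a set of volume $L/k$. Freeze $\mathsf w$, $\nu$ and $\phi$ at $y$. By \eqref{slab} and coupling, this changes the result by $O(\kappa n)$. Lemma \ref{const} now gives
\[
\frac1n\Var\mathcal S(\mathcal P)\longrightarrow\Sigma_*\int_\Omega\mathsf w^2\phi^{1-4/(N+1)}=V_2 .
\]

Cut each unit cube meeting $\D$ by a grid of boxes of size $r\times\dots\times r\times r^2$, with the short side parallel to $\nu$ at the center of the cube. This gives $O(n)$ cells. Since $L/R\le r$, the contributions of the cells have a dependency graph of degree at most $L$. Each of their moments is at most a power of $\log n$. A mixed cumulant vanishes unless its cells are connected in this graph. So every joint cumulant of order $j\ge3$ of the normalized pair is $O(Ln^{1-j/2})$, as in \cite{Jan}. This proves the lemma for $\mathcal P$.

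Finally we add the remaining points. They change $\sum h$ by $O(Ln^{1/4})$ in $L^1$. Two of them interact through $\mathcal S$ with probability at most $L/n$. So the change in $\mathcal S$ equals $\sum_{i>n'}\partial_{Z_i}\mathcal S(\mathcal P)$, up to an error $O(L)$ in $L^1$. Given $\mathcal P$, these terms are independent, bounded by $L$ w.o.p., and have a common mean. That mean has expectation $O(\kappa)$ by \eqref{zero}, and variance at most $L/n$ by locality. Hence the change in $\mathcal S$ is $O(\kappa\sqrt n)$ in $L^1$.
\end{proof}

Since $m=0$ on $\partial\Omega$, we have $\int\mathcal I\phi=0$. Also $\int\mathcal I^2\phi=V_1$. So Lemmas \ref{const} and \ref{clt} give (R.3).

As $m\not\equiv0$, we have $V_2>0$. If $V_1=0$, then $m$ solves a linear homogeneous ordinary differential equation along each gradient line of $u$. Every such line reaches $\partial\Omega$, so $m\equiv0$, a contradiction.

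Pass to a subsequence on which $\theta_n$ converges in $[0,\infty]$ and $n$ is always or never sparse. In the first case, (R.2) and (R.3) give part (2) of Theorem \ref{main}. In the second case $\theta_n\to0$, and it follows from (R.2) and the classical central limit theorem. This completes the proof of Theorem \ref{main}.\qed

Theorem \ref{main}, (R.2) and Lemma \ref{clt} give the following description of the transition.

\begin{corollary}
Let $N\ge6$, and let $\epsilon=n^{-1/s}$ satisfy the assumptions of Theorem \ref{main}.

(1) If $s>\frac{3N+1}2$, then $\sqrt n\,(F_n-\E F_n)\to\mathcal N(0,V_1)$.

(2) If $s=\frac{3N+1}2$, then $\sqrt n\,(F_n-\E F_n)\to\mathcal N(0,V_1+V_2)$.

(3) If $s<\frac{3N+1}2$, then
\[
n^{\frac12-\frac{3N+1-2s}{s(N+1)}}(F_n-\E F_n)\longrightarrow\mathcal N(0,V_2).
\]
In this case the left side is asymptotically independent of $n^{-1/2}\sum_ih(Z_i)$, for every smooth $h$ with $\int h\phi=0$.
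\end{corollary}

\begin{thebibliography}{99}
\bibitem{ABP} \'A. Arroyo, P. Blanc and M. Parviainen, \emph{Krylov--Safonov theory for Pucci-type extremal inequalities on random data clouds}, arXiv:2410.01642.
\bibitem{BP} E. Bae and W. Polonik, \emph{First-order asymptotic expansions for spectral convergence of normalized graph Laplacians constructed from samples on manifolds}, arXiv:2611.13623.
\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi, \emph{Theory of classification: a survey of some recent advances}, ESAIM Probab. Stat. 9 (2005).
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration inequalities}, Oxford University Press, 2013.
\bibitem{BCR} L. Bungert, J. Calder and T. Roith, \emph{Ratio convergence rates for Euclidean first-passage percolation: applications to the graph infinity Laplacian}, Ann. Appl. Probab. 34 (2024).
\bibitem{Cal} J. Calder, \emph{The game theoretic $p$-Laplacian and semi-supervised learning with few labels}, Nonlinearity 32 (2019).
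\bibitem{CD} J. Calder and N. Drenska, \emph{Consistency of semi-supervised learning, stochastic tug-of-war games, and the $p$-Laplacian}, arXiv:2401.07463.
\bibitem{CSY} P. Calka, T. Schreiber and J. E. Yukich, \emph{Brownian limits, local limits and variance asymptotics for convex hulls in the ball}, Ann. Probab. 41 (2013).
\bibitem{dBL} E. del Barrio and J.-M. Loubes, \emph{Central limit theorems for empirical transportation cost in general dimension}, Ann. Probab. 47 (2019).
\bibitem{DGO} M. Duerinckx, A. Gloria and F. Otto, \emph{The structure of fluctuations in stochastic homogenization}, arXiv:1602.01717.
\bibitem{GM} Y. Gu and J.-C. Mourrat, \emph{Scaling limit of fluctuations in stochastic homogenization}, arXiv:1503.00578.
\bibitem{HL} J. Han and H. Liu, \emph{Consistency of tug-of-war type operators on random data clouds}, arXiv:2507.18383.
\bibitem{Har} H. Hartikainen, \emph{A dynamic programming principle with continuous solutions related to the $p$-Laplacian, $1<p<\infty$}, Differential Integral Equations 29 (2016).
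\bibitem{Jan} S. Janson, \emph{Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs}, Ann. Probab. 16 (1988).
\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson process}, Cambridge University Press, 2018.
\bibitem{LGLS} C. Li, N. Garc\'ia Trillos, H. Li and L. Suchan, \emph{Central limit theorems for the eigenvalues of graph Laplacians on data clouds}, arXiv:2507.18803.
\bibitem{MPR} J. J. Manfredi, M. Parviainen and J. D. Rossi, \emph{On the definition and properties of $p$-harmonious functions}, Ann. Sc. Norm. Super. Pisa Cl. Sci. 11 (2012).
\bibitem{PSSW} Y. Peres, O. Schramm, S. Sheffield and D. B. Wilson, \emph{Tug-of-war and the infinity Laplacian}, J. Amer. Math. Soc. 22 (2009).
\bibitem{PS} Y. Peres and S. Sheffield, \emph{Tug-of-war with noise: a game-theoretic view of the $p$-Laplacian}, Duke Math. J. 145 (2008).
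\bibitem{ST} M. Schulte and V. Trapp, \emph{Lower bounds for variances of Poisson functionals}, Electron. J. Probab. 29 (2024).
\end{thebibliography}

\end{document}
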